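# A nearly linear multilevel scheme for one-dimensional centroidal Voronoi tessellations with arbitrary positive densities

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Multilevel methods for centroidal Voronoi tessellations (CVT) aim at a cost proportional to the number $k$ of generators. Even on an interval, their published analysis requires a nearly constant density. We present a multilevel bracketing scheme for any density that is positive almost everywhere on an interval. It reduces the residual of the Lloyd map to $\varepsilon$ with $O(k\log k\,\log^3(1/\varepsilon))$ centroid evaluations. The constant is absolute, and the centroids are needed only to accuracy $\varepsilon/4$. A variant that uses exact moments also brings the energy within $\eta$ of its global minimum, at a cost polynomial in $k$, $1/\eta$ and $\log(1/\varepsilon)$. For positive densities with an absolutely continuous derivative, we prove that the CVT is unique for all large $k$, so that the fast scheme approximates the optimal quantizer. This uniqueness can fail for a density lying in $C^{1,\alpha}$ for every $\alpha<1$. All results are one-dimensional.

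KEY WORDS: centroidal Voronoi tessellations; scalar quantization; Lloyd's method; multilevel method; sub- and supersolutions; computational complexity

## 1. INTRODUCTION

A centroidal Voronoi tessellation (CVT) is a partition into nearest neighbour regions whose generators are also their mass centres. Such partitions are used in data compression, clustering, quadrature and mesh generation [1]. On an interval, which is the setting of this paper, they are the stationary scalar quantizers of signal processing [2].

Throughout, a *density* is a function $\rho\in L^1(0,1)$ that is positive almost everywhere and has integral one. Generators $0\le z_1<\dots<z_k\le1$, with $k\ge2$, determine the Voronoi cells $V_i=[y_{i-1},y_i]$, where $y_0=0$, $y_k=1$ and $y_i=(z_i+z_{i+1})/2$ otherwise. The masses and centroids of the cells are
$$R_i=\int_{V_i}\rho(y)\,dy,\qquad T_i(\mathbf z)=\frac1{R_i}\int_{V_i}y\rho(y)\,dy. \tag{1}$$
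A CVT is a fixed point of the *Lloyd map* $\mathbf T=(T_1,\dots,T_k)$. The *energy*
$$\mathscr H(\mathbf z)=\int_0^1\min_i|y-z_i|^2\rho(y)\,dy \tag{2}$$
attains its minimum $\mathscr H^*$, and every minimizer, or *optimal quantizer*, is a CVT [1].

We call $\mathbf z$ an *$\varepsilon$-CVT* if it passes the usual stopping test
$$\|\mathbf T(\mathbf z)-\mathbf z\|_\infty\le\varepsilon. \tag{3}$$
For generators in $(0,1)$, this is a backward error bound. Contracting the mass of each cell towards one endpoint, until its centroid reaches $z_i$, makes $\mathbf z$ an exact CVT of a density within Wasserstein-1 distance $\varepsilon$ of $\rho$.

The classical way to achieve (3) is Lloyd's iteration $\mathbf z\leftarrow\mathbf T(\mathbf z)$ [3]. It converges linearly under log-concavity assumptions [4, 5], but already for a constant density its convergence factor is $1-O(k^{-2})$. The shooting method of Lloyd and Max [3, 6] guesses the first generator and computes the others in turn. Errors may be amplified from cell to cell, so a direct analysis calls for a number of digits proportional to $k$ and dependent on $\rho$. Dynamic programming [7, 8] finds the optimum on a grid, at a cost that grows like a power of $1/\varepsilon$.

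Multilevel methods were proposed to remove the slowdown in $k$ [9, 10]. Du and Emelianenko [10, 11] obtained convergence uniform in $k$ for one-dimensional densities that are small smooth perturbations of a constant. Their analysis rests on convexity of a preconditioned energy. For a general density there may be many CVTs, and the Jacobian of $\mathbf z-\mathbf T(\mathbf z)$ may be singular or undefined. To our knowledge, no method has been shown to have a cost nearly linear in $k$ and polylogarithmic in $1/\varepsilon$ in this generality.

Our objective is to give such a method. It uses only that $\mathbf T$ preserves order and couples neighbouring generators. Order preservation alone is not enough: Chen *et al.* [12] proved that a fixed point of a general monotone map of $\{1,\dots,N\}^k$ cannot be found with a number of queries polynomial in $k$ and $\log N$. From the literature on that problem we borrow nested bisection, and the use of shrinking boxes to keep inner solutions consistent [13, 14]. The new step is to stop a Lloyd–Max shot as soon as it leaves the current box, and to splice it into the side of the box that it has reached. Every shot then makes progress, however unstable it is.

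In Section 2 we construct the scheme and bound its cost (Theorem 2.1). In Section 3 we couple it with dynamic programming to obtain a CVT of nearly optimal energy in polynomial time (Theorem 3.1). Combining fast solvers with global minimization was suggested in Reference [10]. In Section 4 we show that, for sufficiently smooth positive densities and large $k$, the fast scheme alone finds the optimal quantizer (Theorem 4.1). An arithmetic operation, or the evaluation of a centroid or moment over one interval, counts as one operation.

## 2. MULTILEVEL BRACKETING METHOD

### 2.1. Discretization of the Lloyd map

Fix $N\ge2$, and put $G=\{0,\dots,N-1\}$ and $\lambda=\lceil\log_2N\rceil$. A *monotone chain* assigns to each site $i=1,\dots,k$ two sets $\mathcal L_i,\mathcal U_i\subset G^3$ with the following properties.

**(M1)** A triple remains in $\mathcal L_i$ when its first or third entry is increased. It remains in $\mathcal U_i$ when its first or third entry is decreased.

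**(M2)** A *test* at site $i$ takes $(a,b,c)\in G^3$ with $b\le N-2$ and answers *down* or *up*. The answer *down* guarantees $(a,b,c)\in\mathcal U_i$. The answer *up* guarantees $(a,b+1,c)\in\mathcal L_i$.

When both answers are valid, either may be given.

A vector $x$ is a *subsolution* at $i$ if $(x_{i-1},x_i,x_{i+1})\in\mathcal L_i$, and a *supersolution* at $i$ if this triple lies in $\mathcal U_i$. A *solution* is both at every site.

A *bracket* on $I=\{p,\dots,q\}$ is a pair of vectors $\ell\le u$, indexed by $p-1,\dots,q+1$, which agree at $p-1$ and $q+1$, such that $\ell$ is a subsolution and $u$ a supersolution throughout $I$. A bracket $(\ell',u')$ *refines* it if $\ell\le\ell'\le u'\le u$. A site $i$ is *closed* if $\ell_i=u_i$, and *open* otherwise.

Suppose that a subinterval lies between two indices at which $\ell$ and $u$ agree. By (M1), refining the bracket on that subinterval refines the whole bracket. We use this without further comment.

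To put the Lloyd map in this form, let $h=1/N$ and give each generator its own grid:
$$z_i=\zeta_i(x_i),\qquad \zeta_i(b)=h\Big(b+\frac i{k+1}\Big),\qquad x_i\in G.$$
Set $x_0=0$ and $x_{k+1}=N-1$. If $x$ is *ordered*, meaning non-decreasing, then $0<z_1<\dots<z_k<1$.

For $a\le b\le c$, let $\tau_i(a,b,c)$ be the centroid of $V_i$ when $(x_{i-1},x_i,x_{i+1})=(a,b,c)$. Define
$$\begin{aligned}
\mathcal L_i&=\{b\le a\}\ \cup\ \{a<b\le c,\ \ \tau_i(a,b,c)\ge\zeta_i(b)-h\},\\
\mathcal U_i&=\{a\le b,\ c\le b\}\ \cup\ \{a\le b<c,\ \ \tau_i(a,b,c)\le\zeta_i(b)+h\}.
\end{aligned}\tag{4}$$

**Lemma 2.1**
The sets (4) form a monotone chain in which a test needs at most one centroid, computed to accuracy $h/2$. The choice $\ell_i=0$, $u_i=N-1$ for $1\le i\le k$ gives a bracket. Every supersolution on $\{1,\dots,k\}$ is ordered, and every solution gives an $h$-CVT.

*Proof*
The centroid of an interval is non-decreasing in each endpoint. Hence $\tau_i$ is non-decreasing in each argument, which gives (M1).

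For (M2), answer *up* if $b<a$, and *down* if $b\ge\max(a,c)$. In the remaining case $a\le b<c$, compute $\tau_i(a,b,c)$ to accuracy $h/2$. If the computed value is at most $\zeta_i(b)+h/2$, the answer *down* is valid. Otherwise *up* is valid, because
$$\tau_i(a,b+1,c)\ge\tau_i(a,b,c)\ge\zeta_i(b)=\zeta_i(b+1)-h.$$

The claims about the initial bracket and about ordering follow directly from (4).

Finally, let $x$ be a solution. If $x_i<x_{i+1}$, then $T_i\le z_i+h$ by (4). If $x_i=x_{i+1}$, the right endpoint of $V_i$ is within $h$ of $z_i$, and the same bound holds. In the same way $T_i\ge z_i-h$. □

### 2.2. Shooting and splitting lemmas

Let $(\ell,u)$ be a bracket on $I=\{p,\dots,q\}$ with $p$ open, in any monotone chain. A *shot* starts from
$$t_{p-1}=\ell_{p-1},\qquad t_p=\lfloor(\ell_p+u_p)/2\rfloor,$$
and performs the following step for $i=p,p+1,\dots$. All tests in step $i$ are made at site $i$.

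* **(a)** If the test of $(t_{i-1},t_i,u_{i+1})$ answers *down*, replace $u_j$ by $t_j$ for $p\le j\le i$, and stop.
* **(b)** Otherwise, if $\ell_{i+1}=u_{i+1}$ or the test of $(t_{i-1},t_i,\ell_{i+1})$ answers *up*, replace $\ell_j$ by $t_j+1$ for $p\le j\le i$, and stop.
* **(c)** Otherwise the answers are *down* for the third entry $\ell_{i+1}$ and *up* for $u_{i+1}$. By bisection, find $t_{i+1}\in[\ell_{i+1},u_{i+1})$ with answer *down* at $(t_{i-1},t_i,t_{i+1})$ and *up* at $(t_{i-1},t_i,t_{i+1}+1)$.

The bisection only keeps two points with opposite answers, so it does not require the answers to be monotone.

**Lemma 2.2**
A shot stops after at most $|I|(\lambda+2)$ tests. It produces a refinement in which $u_p\le t_p$ or $\ell_p>t_p$. Consequently, either end site of $I$ can be closed with at most $|I|\lambda(\lambda+2)$ tests.

*Proof*
Each step takes at most $\lambda+2$ tests. Since $\ell_{q+1}=u_{q+1}$, the shot stops at step $q$ at the latest. At the start of step $i$ we have $\ell_j\le t_j<u_j$ for $p\le j\le i$, and
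$$(t_{j-1},t_j,t_{j+1})\in\mathcal U_j,\qquad (t_{j-1},t_j+1,t_{j+1}+1)\in\mathcal L_j\qquad(p\le j<i). \tag{5}$$
In both stopping cases, the new vector therefore lies between $\ell$ and $u$.

In case (a), the new $u$ is a supersolution at $j<i$ by (5), and at $i$ by the test. At later sites its own entry is unchanged and no neighbouring entry has increased, so (M1) applies.

In case (b), either alternative gives $(t_{i-1},t_i+1,\ell_{i+1})\in\mathcal L_i$. For $p\le j\le i$, the new $\ell_{j-1}$ is at least $t_{j-1}$. Together with (5) and (M1), this makes the new $\ell$ a subsolution at these sites. At later sites its own entry is unchanged and no neighbouring entry has decreased.

A shot reduces the number $n=u_p-\ell_p+1$ to at most $\lceil n/2\rceil$, so $\lambda$ shots close $p$. Properties (M1) and (M2) are invariant under reversal of the sites, so the same holds for $q$. □

Closing the sites from left to right would lead to a bound quadratic in $k$. The next lemma lets us close them in any order.

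**Lemma 2.3**
Given a bracket on $I$ and a site $j\in I$, a refinement in which $j$ is closed can be found with at most $|I|\lambda^2(\lambda+2)$ tests.

*Proof*
While $j$ is open, repeat the following round. Put $b=\lfloor(\ell_j+u_j)/2\rfloor$, and make copies $\ell',u'$ of $\ell,u$ with $\ell'_j=u'_j=b$. By (M1), the copies form a bracket on each of $\{p,\dots,j-1\}$ and $\{j+1,\dots,q\}$.

Use Lemma 2.2 to close $j-1$ and $j+1$ in the copies, shooting away from $j$. Nothing needs to be done on an empty side. Now test the triple $(a,b,c)$ at site $j$, where
$$a=\ell'_{j-1}=u'_{j-1},\qquad c=\ell'_{j+1}=u'_{j+1}.$$

If the answer is *down*, then $u'$ is a supersolution on all of $I$. Replace $u$ by $u'$ and keep the old $\ell$.

If the answer is *up*, raise $\ell'_j$ to $b+1$. Then $\ell'$ is a subsolution at $j$ by (M2), and remains one elsewhere by (M1). Replace $\ell$ by $\ell'$ and keep the old $u$.

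Either outcome is a refinement that halves the range at $j$. There are at most $\lambda$ rounds, each with at most $(|I|-1)\lambda(\lambda+2)+1$ tests. □

### 2.3. Description of the algorithm

A closed site separates the chain into two independent problems. We therefore close the sites in the coarse-to-fine order of a hierarchical basis.

**Algorithm 2.1. Multilevel bracketing**

*Input:* $\rho$, a density; $k$, the number of generators; $\varepsilon\in(0,\frac12]$, a tolerance.

*Output:* the generators of an $\varepsilon$-CVT.

*Method:*

1. Set $N=\lceil1/\varepsilon\rceil$. Start with the bracket of Lemma 2.1 and the single active interval $\{1,\dots,k\}$.
2. In each active interval, close a middle site by Lemma 2.3.
3. Replace each active interval by its non-empty parts on the two sides of that site.
4. Repeat steps 2 and 3 until no active interval remains. Return $z_i=\zeta_i(u_i)$.

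### 2.4. Computational complexity

**Theorem 2.1**
For every density $\rho$ that is positive almost everywhere on $[0,1]$, Algorithm 2.1 returns an $\varepsilon$-CVT with $k$ distinct generators. It uses at most
$$k\,\lceil\log_2(k+1)\rceil\,\lambda^2(\lambda+2),\qquad\lambda=\lceil\log_2(1/\varepsilon)\rceil,$$
evaluations of the centroid of an interval, each of which may carry an arbitrary error of size at most $\varepsilon/4$. The remaining work is at most an absolute constant times this bound, and $O(k)$ numbers are stored.

*Proof*
An active interval with $n$ sites produces intervals with at most $\lfloor n/2\rfloor$ sites. Hence there are at most $\lceil\log_2(k+1)\rceil$ levels. The intervals on one level are disjoint, so by Lemma 2.3 a level takes at most $k\lambda^2(\lambda+2)$ tests. Only $\ell$, $u$, their copies, one shot and the list of intervals are stored.

At the end every site is closed, so $\ell=u$ is a solution. Since $\varepsilon/2\le h\le\varepsilon$, Lemma 2.1 completes the proof. □

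The output consists of $k$ numbers, so the total work is optimal up to the logarithmic factors. Quadrature errors do not accumulate, because a shot serves only to build a sub- or supersolution, and that property is certified one site at a time.

The same argument applies to other non-linear tridiagonal systems.

**Corollary 2.2**
Let $F:G^k\to G^k$ be order preserving, with $F_i$ depending only on $x_{i-1},x_i,x_{i+1}$. Then a fixed point of $F$ can be found with $O(k\log k\,\log^3N)$ evaluations of single components.

*Proof*
Take $\mathcal L_i=\{F_i(a,b,c)\ge b\}$ and $\mathcal U_i=\{F_i(a,b,c)\le b\}$. These satisfy (M1). They satisfy (M2) because $F_i(a,b,c)>b$ implies $F_i(a,b+1,c)\ge b+1$. The least and greatest vectors form a bracket, and solutions are fixed points. □

## 3. ENERGY-GUIDED BRACKETING ALGORITHM

When there are several CVTs, Theorem 2.1 does not control the energy of the one that is found. Dynamic programming on a coarse grid controls the energy, but leaves a residual of the order of the grid size. We now obtain both guarantees together. In this section the moments of $\rho$ of order at most two over intervals are evaluated exactly.

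### 3.1. Tilted minimization on a coarse grid

For ordered $x$, write $E(x)=\mathscr H(\zeta_1(x_1),\dots,\zeta_k(x_k))$. From (2),
$$|\mathscr H(\mathbf z)-\mathscr H(\mathbf z')|\le2\|\mathbf z-\mathbf z'\|_\infty. \tag{6}$$
Moving one generator while keeping the old cells gives
$$\mathscr H(\mathbf z+s\mathbf e_j)-\mathscr H(\mathbf z)\le R_j\big(2s(z_j-T_j)+s^2\big). \tag{7}$$
Fix an integer $r\ge1$ and put $\delta=rh$.

**Lemma 3.1**
Let $C$ be the set of ordered vectors in a box $\underline x\le x\le\overline x$, and suppose that $C$ is non-empty. Let $A\subset G$ consist of the multiples of $r$ and the entries of $\underline x$ and $\overline x$. Let $w$ minimize
$$E(x)\pm\delta\sum_{j=1}^k\zeta_j(x_j)$$
over the vectors of $C$ with $x_1,\dots,x_k\in A$. Then
$$E(w)\le\min_CE+(k+2)\delta.$$
With the minus sign, $w$ is a supersolution wherever $w_j<\overline x_j$. With the plus sign, it is a subsolution wherever $w_j>\underline x_j$. It can be computed in $O(k(k+1/\delta)^2)$ operations.

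*Proof*
Rounding all entries down to $A$ maps $C$ into itself and, by (6), changes $E$ by at most $2\delta$. The added linear term varies by at most $k\delta$. This proves the energy bound.

Take the minus sign and suppose that $w_j<\overline x_j$. If $w_j=w_{j+1}$, then $w$ is a supersolution at $j$ by (4). Otherwise, raising $w_j$ to the next element of $A$ is admissible, and moves $z_j$ by some $s\in(0,\delta]$. Minimality and (7) give
$$\delta s\le R_j\big(2s(z_j-T_j)+s^2\big).$$
Since $0<R_j\le1$ and $s\le\delta$, we get $T_j\le z_j$, so $w$ is a supersolution at $j$.

With the plus sign and $w_j>\underline x_j$, either $w_j=w_{j-1}$, or lowering $w_j$ gives $T_j\ge z_j$ in the same way. In both cases $w$ is a subsolution at $j$.

For ordered vectors, the objective is a sum of terms involving at most two consecutive generators. Dynamic programming therefore minimizes it in $O(k|A|^2)$ operations. □

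### 3.2. Description and analysis of the algorithm

Let $(\ell,u)$ be a bracket on $\{1,\dots,k\}$ with first open site $p$. Suppose that a shot on $\{p,\dots,k\}$ has produced $t_p,\dots,t_i$. Among the ordered vectors between $\ell$ and $u$, define
$$\begin{aligned}
C_i^-&=\{x:\ x_j=t_j\ \ (p\le j<i),\quad x_i\le t_i\},\\
C_i^+&=\{x:\ x_j=t_j+1\ \ (p\le j<i),\quad x_i\ge t_i+1\}.
\end{aligned}$$
We follow the shot only as long as it has a continuation of nearly minimal energy.

**Algorithm 3.1. Energy-guided bracketing**

*Input:* $\rho$, a density; $k$, the number of generators; $\varepsilon,\eta\in(0,\frac12]$, tolerances.

*Output:* the generators of an $\varepsilon$-CVT with energy at most $\mathscr H^*+\eta$.

*Method:*

1. Take the least $\lambda\ge1$ for which $N=2^\lambda\ge\max(1/\varepsilon,\ 5k^3\lambda/\eta)$. Set $r=\lfloor\eta N/(5k^3\lambda)\rfloor$. Start with the bracket of Lemma 2.1.
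2. Start a shot at the first open site. Before each step $i$, apply Lemma 3.1 to $C_i^-$ with the minus sign and to $C_i^+$ with the plus sign, omitting an empty set. Let $w$ be the result with the smaller energy.
   * If $w_i<t_i$, set $u=w$ and end the shot.
   * If $w_i>t_i+1$, set $\ell=w$ and end the shot.
   * Otherwise perform step $i$ of the shot.
3. Repeat step 2 until all sites are closed. Return $z_i=\zeta_i(u_i)$.

Let $e(\ell,u)$ be the minimum of $E$ over the ordered vectors between $\ell$ and $u$. It is finite, since $u$ is ordered.

**Lemma 3.2**
Step 2 produces a refinement with $u_p\le t_p$ or $\ell_p>t_p$, and increases $e(\ell,u)$ by at most $4k^2\delta$.

*Proof*
Let $e_i$ be the minimum of $E$ over the ordered vectors between $\ell$ and $u$ that satisfy $x_j\in\{t_j,t_j+1\}$ for $p\le j<i$. Thus $e_p=e(\ell,u)$.

If $i>p$, then (4) and (5) give $t_{p-1}\le t_p\le\dots\le t_i$. Take a vector $x$ attaining $e_i$. For $p\le j<i$, reset $x_j$ to $t_j$ if $x_i\le t_i$, and to $t_j+1$ otherwise. The result is ordered and lies in $C_i^-\cup C_i^+$, and no entry has changed by more than one. By (6) and Lemma 3.1,
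$$E(w)\le e_i+2h+(k+2)\delta\le e_i+(k+4)\delta. \tag{8}$$

Suppose that $w_i<t_i$, so that $w\in C_i^-$. We check that $w$ is a supersolution everywhere. For $p\le j<i$, this follows from (5) and (M1). Where $w_j=u_j$, it follows from $w\le u$ and (M1). At every other site, including $i$, the upper bound defining $C_i^-$ is not attained, and Lemma 3.1 applies. Hence $(\ell,w)$ is a refinement with $w_p\le t_p$ and $e(\ell,w)\le E(w)$.

If $w_i>t_i+1$, the same three checks, with the second relation in (5) and with $\ell$ in place of $u$, show that $w$ is a subsolution. Then $(w,u)$ is a refinement with $w_p>t_p$ and $e(w,u)\le E(w)$.

In the remaining case, $w_j\in\{t_j,t_j+1\}$ for all $p\le j\le i$, and step $i$ is performed.

* If it stops in case (a), with new upper vector $u'$, the new bracket contains the ordered vector $\min(w,u')$.
* If it stops in case (b), the new bracket contains the ordered vector $\min(w+1,u)$.
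* If it continues, then $e_{i+1}\le E(w)$.

The two vectors just named differ from $w$ by at most one in each entry, so their energies are at most $E(w)+2h$. There are at most $k$ steps. By (8), the total increase is at most $k(k+4)\delta+2h\le4k^2\delta$. □

**Theorem 3.1**
For every density $\rho$ that is positive almost everywhere on $[0,1]$, Algorithm 3.1 returns an $\varepsilon$-CVT $\mathbf z$ with
$$\mathscr H(\mathbf z)\le\mathscr H^*+\eta.$$
It uses $O\big(k^9\eta^{-2}\log^3(k/(\varepsilon\eta))\big)$ arithmetic operations and exact moment evaluations, with an absolute constant.

*Proof*
Given an optimal quantizer $\mathbf z^*$, the vector $x_i=\min(\lfloor Nz_i^*\rfloor,N-1)$ is ordered and satisfies $|\zeta_i(x_i)-z_i^*|\le h$. So initially $e(\ell,u)\le\mathscr H^*+2h$.

After at most $k\lambda$ shots all sites are closed, and the output is an $\varepsilon$-CVT by Lemma 2.1. By Lemma 3.2, its energy exceeds $\mathscr H^*$ by at most
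$$2h+4k^3\lambda\delta\le5k^3\lambda\delta\le\eta.$$

Lemma 3.1 is applied at most $2k^2\lambda$ times. Since $1/\delta\le10k^3\lambda/\eta$ and $\lambda=O(\log(k/(\varepsilon\eta)))$, the cost bound follows. □

We have not tried to lower the exponent of $k$. If $\rho\ge m>0$, then $\mathscr H^*\ge m/(12k^2)$. In that case a relative error $\eta$ is achieved at a cost polynomial in $k$, $1/m$, $1/\eta$ and $\log(1/\varepsilon)$.

## 4. GLOBAL OPTIMALITY FOR SMOOTH DENSITIES

Uniqueness of the CVT is classical for log-concave densities [15, 16]. We show that, for large $k$, smoothness can replace log-concavity. We use the cube-root change of variable from high-resolution quantization [17]. The continuum limit of the gradient flow of (2) was studied, for nearly constant densities, in Reference [18].

### 4.1. Uniqueness and error estimate

In this subsection $\rho$ is positive on $[0,1]$ and $\rho'$ is absolutely continuous. Constants may depend on $\rho$. Put
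$$f=\log\rho,\qquad K=\|f'\|_\infty,\qquad Y(y)=\int_0^y\rho^{1/3}.$$
For an interval $J=[a,b]$ with length $d$ and centroid $c$, set $A=Y(a)$, $B=Y(b)$ and
$$g_-(A,B)=2\rho(a)^{1/3}(c-a)-(B-A),\qquad g_+(A,B)=2\rho(b)^{1/3}(b-c)-(B-A).$$
Also set
$$\mu(J)=\int_J(1+|f''|),\qquad\omega(J)=\min_{\kappa\in\mathbb R}\int_J|f''-\kappa|.$$

**Lemma 4.1**
The functions $g_\pm$ are continuously differentiable for $A<B$. Uniformly in $J$,
$$g_\pm=O(d^2\mu),\qquad|\partial_Ag_\pm|+|\partial_Bg_\pm|=O(d\mu),\qquad(\partial_A+\partial_B)g_\pm=O(d\omega+d^2\mu).$$

*Proof*
By reflection, it suffices to treat $g_-$. Let $\phi(s)=f(a+sd)-f(a)$ for $0\le s\le1$. Then
$$g_-=\rho(a)^{1/3}\,d\,\Psi(\phi),\qquad\Psi(\phi)=2\,\frac{\int_0^1se^{\phi}}{\int_0^1e^{\phi}}-\int_0^1e^{\phi/3}.$$
The functional $\Psi$ is smooth on $C[0,1]$, with $\Psi(0)=0$ and
$$\Psi'(0)\psi=\int_0^1\Big(2s-\frac43\Big)\psi(s)\,ds.$$
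In particular, $\Psi'(0)$ annihilates $\psi(s)=s$.

Regard $\phi$ as a $C^1$ function of $(a,d)$ with values in $C[0,1]$. In the maximum norm,
$$\phi=f'(a)\,sd+O(d\mu),\qquad\partial_d\phi=f'(a)\,s+O(\mu),\qquad\partial_a\phi=\kappa\,sd+O(\omega),$$
where $\kappa$ attains the minimum defining $\omega$. Moreover $\phi=O(d)$, $\partial_a\phi=O(\mu)$, and $d,\omega\le\mu$. Since $\Psi'(\phi)=\Psi'(0)+O(d)$, it follows that
$$\Psi(\phi)=O(d\mu),\qquad\partial_d\Psi(\phi)=O(\mu),\qquad\partial_a\Psi(\phi)=O(\omega+d\mu).$$
Thus $g_-=O(d^2\mu)$, $\partial_dg_-=O(d\mu)$ and $\partial_ag_-=O(d\omega+d^2\mu)$. It remains to use
$$\partial_B=\rho(b)^{-1/3}\partial_d,\qquad\partial_A+\partial_B=\rho(a)^{-1/3}\partial_a+\big(\rho(b)^{-1/3}-\rho(a)^{-1/3}\big)\partial_d,$$
in which the last coefficient is $O(d)$. □

**Theorem 4.1**
Let $\rho$ be positive on $[0,1]$ with $\rho'$ absolutely continuous. There are constants $k_0$ and $C$, depending only on $\rho$, such that for $k\ge k_0$ the optimal quantizer $\mathbf z^*$ is the only CVT, and every $\varepsilon$-CVT satisfies
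$$\|\mathbf z-\mathbf z^*\|_\infty\le Ck^2\varepsilon.$$

*Proof*
We may assume that $0\le\varepsilon\le k^{-2}$, since otherwise the estimate is trivial. We first bound the cell lengths $d_i$ of an $\varepsilon$-CVT.

Put $\alpha_i=T_i-y_{i-1}$ and $\beta_i=y_i-T_i$. The first moments on the two sides of $T_i$ balance, so $\alpha_i/\beta_i$ lies between $e^{-Kd_i/2}$ and $e^{Kd_i/2}$. Also,
$$|\beta_i-\alpha_{i+1}|=|z_i+z_{i+1}-T_i-T_{i+1}|\le2\varepsilon.$$
Hence any two numbers $s,s'$ among $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$ satisfy $s\le e^{K/2}(s'+2k\varepsilon)$. These $2k$ numbers sum to one, so
$$d_i\le5e^{K/2}/k,\qquad\text{and}\qquad d_i\ge e^{-K/2}/k\quad\text{if }\varepsilon=0. \tag{9}$$

Now put $\xi_i=Y(y_i)$ and $\Gamma_i(\xi)=g_+(\xi_{i-1},\xi_i)-g_-(\xi_i,\xi_{i+1})$. For $1\le i<k$, the definitions give the identity
$$\Phi_i(\xi):=2\xi_i-\xi_{i-1}-\xi_{i+1}+\Gamma_i(\xi)=2\rho(y_i)^{1/3}(2y_i-T_i-T_{i+1}). \tag{10}$$
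The right-hand side is $O(\varepsilon)$.

For vectors with $v_0=v_k=0$, use the norm
$$\|v\|_*=\sum_{i=1}^{k-1}|2v_i-v_{i-1}-v_{i+1}|.$$
The first differences of $v$ sum to zero. Therefore $|v_i-v_{i-1}|\le\|v\|_*$ and $|v_i|\le k\|v\|_*$.

Let $D$ be the convex set of vectors with $\xi_0=0$, $\xi_k=Y(1)$ and increments in $(0,C_0/k]$, where $C_0=5e^{K/2}\max\rho^{1/3}$. Each point of $D$ corresponds to a partition of $[0,1]$ with mesh $O(1/k)$. Over such a partition, $\sum\mu(J)=O(1)$. Moreover $\sum\omega(J)\to0$ uniformly as $k\to\infty$, as one sees by approximating $f''$ in $L^1$ by a continuous function.

The derivative of $g_\pm(\xi_{i-1},\xi_i)$ in the direction $v$ is
$$v_{i-1}(\partial_A+\partial_B)g_\pm+(v_i-v_{i-1})\,\partial_Bg_\pm.$$
Apply Lemma 4.1, sum over $i$, and integrate along a segment of $D$. This gives numbers $\theta_k\to0$ such that
$$\sum_i|\Gamma_i(\xi)-\Gamma_i(\xi')|\le\theta_k\|\xi-\xi'\|_*\qquad(\xi,\xi'\in D). \tag{11}$$

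Let $\xi^*$ correspond to an optimal quantizer $\mathbf z^*$. By (9), both $\xi$ and $\xi^*$ lie in $D$. Subtracting their identities (10) and using (11), we obtain
$$(1-\theta_k)\|\xi-\xi^*\|_*=O(k\varepsilon).$$
Once $\theta_k\le\frac12$, the cell endpoints therefore differ by $O(k^2\varepsilon)$. A centroid is Lipschitz in each endpoint with constant $\max\rho/\min\rho$, and $|z_i-T_i|\le\varepsilon$. This proves the estimate. Taking $\varepsilon=0$ gives uniqueness. □

For these densities and $k\ge k_0$, run Algorithm 2.1 with tolerance $\varepsilon/(Ck^2)$. It then locates the optimal quantizer within $\varepsilon$ using $O(k\log k\,\log^3(k/\varepsilon))$ centroid evaluations. This covers the densities of Theorem 4.1 in Reference [10], with no smallness condition on the perturbation beyond positivity of $\rho$.

### 4.2. Sharpness of the smoothness assumption

Theorem 4.1 applies in particular to positive densities of class $C^{1,1}$. No smaller Hölder exponent suffices.

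**Proposition 4.1**
There is a positive density, belonging to $C^{1,\alpha}[0,1]$ for every $\alpha<1$, that has at least two CVTs for infinitely many $k$.

*Proof*
For a continuous positive density, $\mathbf T$ is $C^1$ and its Jacobian $\mathbf{dT}$ has non-negative entries. Call a CVT *unstable* if $\mathbf{dT}$ has spectral radius greater than one and does not have the eigenvalue one. By the implicit function theorem, an unstable CVT persists under uniformly small continuous changes of $\rho$.

The Hessian of $\mathscr H$ at a CVT is $2\,\mathrm{diag}(R_i)(\mathbf I-\mathbf{dT})$. At an unstable CVT it is negative along a Perron eigenvector, so the optimal quantizer is a second CVT.

Let $\rho$ be smooth and positive, and consider its CVT for large $k$. Let $\mathbf S$ be the map on interior cell endpoints that replaces each by the average of the centroids of its two adjacent cells. The maps $\mathbf S$ and $\mathbf T$ compose the same two operations in opposite orders. Their Jacobians at the CVT thus have the same non-zero eigenvalues.

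Differentiating (10) at the CVT gives
$$\mathbf I-\mathbf{dS}=\tfrac14P^{-1}(\mathbf d\Phi)P,\qquad P=\mathrm{diag}\big(\rho(y_i)^{1/3}\big).$$
By Lemma 4.1 and (9), the first derivatives of $\Gamma_i$ are $O(k^{-2})$. Take $v_i=\sin(\pi i/k)$, for which
$$0\le2v_i-v_{i-1}-v_{i+1}\le\pi^2k^{-2}v_i.$$
Then, entrywise, $\mathbf{dS}\,P^{-1}v\ge(1-C_1k^{-2})P^{-1}v$ for some $C_1=C_1(\rho)>0$. Since $\mathbf{dS}$ is non-negative, its spectral radius is at least $1-C_1k^{-2}$.

Choose an even $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$ and $\int_0^1\psi=\int_0^1s\psi=0$. Put $\sigma=e^{-K/2}/(2k)$ and
$$\tilde\rho(y)=\rho(y)+\gamma\sum_{i=1}^{k-1}\rho(y_i)\,\psi\Big(\frac{y-y_i}{\sigma}\Big).$$
By (9), the bumps have disjoint supports and leave all masses and centroids unchanged. The same generators therefore form a CVT for $\tilde\rho$.

The derivative of $T_i$ with respect to an endpoint $y_j$ of its cell is $\rho(y_j)|y_j-T_i|/R_i$. So the perturbation multiplies $\mathbf{dT}$ by $1+\gamma$. For large $k$, all but finitely many $\gamma\in[2C_1k^{-2},3C_1k^{-2}]$ make this CVT unstable, while
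$$\|\tilde\rho-\rho\|_{C^{1,\alpha}}=O(k^{\alpha-1}).$$

Start from $\rho=1$ and repeat this construction for $n=2,3,\dots$, with $\alpha=1-1/n$ and increasing $k_n$. At stage $n$, take $k_n$ so large that the norm of the change is below $2^{-n}$ times the minimum of $1$ and all earlier persistence radii. The limit is a positive density in every $C^{1,\alpha}$ with $\alpha<1$, and it has an unstable CVT for each $k_n$. □

## 5. CONCLUSION

On an interval, the residual of the Lloyd map can be reduced to any tolerance at a cost nearly linear in the number of generators and polylogarithmic in the inverse tolerance. The bound is the same for all densities that are positive almost everywhere, and it withstands quadrature errors comparable to the tolerance. At polynomial cost, the computed tessellation can also be required to have nearly optimal energy. For positive densities with an absolutely continuous derivative and sufficiently many generators, the nearly linear scheme already approximates the optimal quantizer.

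We do not know whether nearly linear cost and nearly optimal energy can be achieved together for every density. The method relies on the ordering of the generators, and we make no claim in higher dimensions. The bounds are worst-case bounds, and the algorithms have not been tested numerically.
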